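# Learning-Based Optimal Control of Linear Systems with Unknown State Delays: Finite-Data Convergence of Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**—We analyze the data-driven policy iteration (PI) of Cui, Pang and Jiang for linear quadratic control of time-delay systems. Their convergence theorem concerns one known delay and assumes a rank condition on the regression matrix. We show that this condition is neither sufficient nor necessary, and prove a finite-data theorem without it for the same regression with product bases. The plant may have arbitrary unknown point and distributed state delays below a known bound. We assume detectability, a stabilizing initial controller, and exact measurements of one trajectory that starts at rest under Gaussian exploration with a sufficiently short hold time. For a sufficiently large number $N$ of basis functions and on the order of $N^2\log^4N$ sampling intervals, every iterate is exponentially stabilizing with high probability. For polynomial or uniform spline bases, the error after $i$ iterations is $O(q^{2^i}+N^{-3/2})$ with $q<1$. The error is measured in an $H_2$-type seminorm whose square bounds the excess cost on reachable states. In the worst case over an unknown delay, no basis improves the exponent $3/2$.

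## I. Introduction

Delayed states appear in models of machining, traffic and population dynamics [1], [2]. The linear quadratic (LQ) regulator for such systems is classical. Its feedback acts on a segment of the past trajectory and is determined by an operator Riccati equation [3], [4]. Numerical methods for this equation, such as [5], require both the system matrices and the delays.

Adaptive dynamic programming (ADP) replaces the model by measured trajectories. For delay-free systems, Jiang and Jiang [7] turned each step of Kleinman's policy iteration (PI) [6] into a linear regression. Pang, Bian and Jiang [8] proved that the iteration tolerates small errors. When the model is known, PI also converges for infinite-dimensional systems [9], [10].

The closest work is that of Cui, Pang and Jiang [1], who extended the regression to a system with one known delay by expanding the kernels in $N$ basis functions. They assume that, for each $N$, the regression matrices $M_i$ built from $L$ sampling intervals satisfy
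$$L^{-1}M_i^\top M_i\ge\alpha I\tag{PE}$$
for some $\alpha>0$, all iterations $i$ and all large $L$. Their Theorem 2 asserts that the kernels at a suitable iteration are uniformly close to the optimal ones when $N$ is large. It gives no rate or sample size. A value iteration counterpart, which needs no initial stabilizing controller, appears in [11]. More recently, López-Montero [12] solved finite-horizon LQ problems from records that span a dense subspace of the state-input space. Hosseinkhan-Boucher et al. [13] derived greedy controls for general encodings of the history and compared learning methods experimentally. We know of no finite-data stability or convergence-rate guarantee for the regression of [1]. The obstacle is that $\alpha$ depends on $N$, so a larger basis can amplify the truncation error faster than it reduces it.

This paper makes three contributions. First, we prove that small Bellman residuals imply small errors in an $H_2$-type seminorm, and that small errors in this seminorm preserve exponential stability. The constants do not depend on any basis (Theorem 1). Second, we deduce that the regression of [1] converges from finitely many data, for arbitrary unknown state delays below a known bound and without (PE). The result includes stability of all iterates, a rate and a sample size (Theorem 2). It requires an exact record that starts at rest, product bases, and Gaussian exploration with a short hold time. Third, we show that [1, Theorem 2] is false in its stated generality, that (PE) cannot hold in either application of [1], and that our rate in $N$ is optimal in the worst case over an unknown delay.

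Several ideas are borrowed. Comparing the state distributions of different policies is standard in approximate PI for discounted Markov decision processes [14], [15]. Controlling least squares through an empirical norm equivalence follows [16]. Tracking finitely many exact iterates before applying a local estimate follows [8]. The ingredient specific to delay systems is Lemma 3, a relative of Nikolskii's inequality for band-limited functions.

Section II formulates the problem. Section III develops the model-based estimates, and Section IV proves the main theorem. Section V contains applications and limits, and Section VI concludes.

*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm, and $|u|_R^2=u^\top Ru$. The $L_p$, operator and Hilbert–Schmidt norms are $\|\cdot\|_p$, $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$. Adjoints are marked by $\top$ and optimal quantities by $*$. Sobolev spaces are written $H^k$. We put $\mathcal M_2=\mathbb R^n\oplus L_2([-\tau,0],\mathbb R^n)$ and $\mathcal D=\{(f(0),f):f\in H^1\}$. Constants $c,C>0$ may change from line to line. They never depend on $N$, $L$, the iteration, the hold time or the confidence level.

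## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The plant is
$$\dot x(t)=\int_{[-\tau,0]}\mu(d\theta)\,x(t+\theta)+Bu(t),\tag{1}$$
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The matrix $B$ and the finite matrix-valued measure $\mu$ are unknown, while the bound $\tau>0$ is known. The plant of [1] corresponds to $\mu=A\delta_0+A_d\delta_{-\tau}$.

Let $x_t(\theta)=x(t+\theta)$ and $z(t)=(x(t),x_t)$. Then (1) reads $\dot z=\mathbf Az+\mathbf Bu$, where $\mathbf Bu=(Bu,0)$ and $\mathbf A$ generates a strongly continuous semigroup on $\mathcal M_2$ [17]. For given $Q\ge0$ and $R>0$, the cost is
$$J(z_0,u)=\int_0^\infty\big(x^\top Qx+|u|_R^2\big)\,dt.\tag{2}$$

A *gain* is a bounded operator $K:\mathcal M_2\to\mathbb R^m$. We write $J(z_0,K)$ for the cost of $u=-Kz$, and $T_K$ for the semigroup generated by $\mathbf A-\mathbf BK$.

**Definition 1:** A gain $K$ is *admissible* if $T_K$ is exponentially stable on $\mathcal M_2$.

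**Assumption 1.** An admissible gain $K_1$ is given, and (1) with output $Q^{1/2}x$ is exponentially detectable.

For admissible $K$, let $g_K(t)=T_K(t)\mathbf B$ for $t\ge0$ and $g_K(t)=0$ for $t<0$. The reachability operator
$$\mathcal C_Kw=\int_{-\infty}^0g_K(-a)w(a)\,da,\qquad w\in L_2((-\infty,0],\mathbb R^m),$$
is Hilbert–Schmidt. We abbreviate $g=g_{K_1}$ and $\mathcal C=\mathcal C_{K_1}$. For bounded $H:\mathcal M_2\to\mathbb R^k$ and bounded self-adjoint $P$ on $\mathcal M_2$, define the seminorms
$$\|H\|_\circ=\|H\mathcal C\|_{\rm HS}=\|Hg\|_2,\qquad\|P\|_\circ=\|\mathcal C^\top P\mathcal C\|_{\rm HS}.\tag{3}$$
Thus $\|H\|_\circ$ is the $H_2$ norm from $w$ to $Hz$ when $u=-K_1z+w$.

**Problem 1.** From one finite input-state record, compute admissible gains that approach the optimal gain, and bound both the error and the length of the record.

### B. Optimality and Stability

For admissible $K$, let $P_K\ge0$ be defined by $\langle z_0,P_Kz_0\rangle=J(z_0,K)$, and put $H_K=R^{-1}\mathbf B^\top P_K$. The Lyapunov equation for $P_K$ gives
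$$\big[\langle z,P_Kz\rangle\big]_{t}^{t'}=\int_t^{t'}\Big(2(H_Kz)^\top R(u+Kz)-x^\top Qx-|Kz|_R^2\Big)\,ds\tag{4}$$
along classical solutions. By density, (4) holds for all initial states and all locally square-integrable inputs.

**Lemma 1** ([4, Theorem 6.2.7], [18]; see also [1, Lemma 2]). *Let Assumption 1 hold.*

1. *The algebraic Riccati equation of (1)–(2) has a unique nonnegative solution $P^*$. The gain $K^*=R^{-1}\mathbf B^\top P^*$ is admissible and attains the minimal cost $V^*(z_0)=\langle z_0,P^*z_0\rangle$.*
2. *A gain whose cost is finite for every $z_0\in\mathcal M_2$ is admissible.*

In particular, $P_{K^*}=P^*$ and $H_{K^*}=K^*$. Applying (4) for $K^*$ along the closed loop of an admissible $K$ yields
$$J(z_0,K)-V^*(z_0)=\int_0^\infty|(K-K^*)T_K(t)z_0|_R^2\,dt.\tag{5}$$

## III. Model-Based Policy Iteration

Exact PI evaluates $P_{K_i}$ and then improves the gain by
$$K_{i+1}=H_{K_i}.\tag{6}$$
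Its convergence is known [1], [9], [10]. We recall the argument in the form needed here.

**Lemma 2.** *Under Assumption 1, every $K_i$ is admissible and $\|K_i-K^*\|\to0$.*

*Proof.* Suppose $K_i$ is admissible. For $K=K_i$ and $u=-K_{i+1}z$, the integrand in (4) is
$$-x^\top Qx-|K_{i+1}z|_R^2-|(K_i-K_{i+1})z|_R^2.$$
Hence $J(z_0,K_{i+1})\le J(z_0,K_i)$, and $K_{i+1}$ is admissible by Lemma 1.

The decreasing operators $P_{K_i}$ converge strongly. Since $\mathbf B$ has finite rank, $K_i$ converges in norm to a gain $K_\infty$. This gain has finite cost by Fatou's lemma, so it is admissible. The map $K\mapsto P_K$ is continuous at admissible gains, which gives $H_{K_\infty}=K_\infty$. Thus $P_{K_\infty}$ solves the Riccati equation, and $K_\infty=K^*$. ∎

To measure errors in policy evaluation, we regard the terms of (4) as quadratic forms in the exploration signal. Fix $h>0$ and put $\mathcal E=L_2((-\infty,h],\mathbb R^m)$. Each $w\in\mathcal E$ generates the trajectory
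$$z(t)=\int_{-\infty}^tg(t-a)w(a)\,da,\qquad u=-K_1z+w.\tag{7}$$
Let $\mathcal Q$ be the linear span of the following quadratic forms on $\mathcal E$, where $P$, $H$, $H'$ are as in (3) and have compatible dimensions:
$$r_{\rm I}[w]=\big[\langle z,Pz\rangle\big]_0^h,\quad r_{\rm II}[w]=\int_0^h(Hz)^\top H'z\,dt,\quad r_{\rm III}[w]=\int_0^h(Hz)^\top w\,dt.\tag{8}$$
For gains $K$ and $H$, it contains
$$\begin{aligned}\mathcal L_K(P,H)&=\big[\langle z,Pz\rangle\big]_0^h-2\int_0^h(Hz)^\top R(u+Kz)\,dt,\\ c_K&=\int_0^h\big(x^\top Qx+|Kz|_R^2\big)\,dt.\end{aligned}\tag{9}$$
Identity (4) says that $\mathcal L_K(P_K,H_K)+c_K=0$ for admissible $K$.

Every $r\in\mathcal Q$ has a square-integrable kernel with $\rho(a,a')=\rho(a',a)^\top$, and we put $\|r\|_{\rm HS}=\|\rho\|_2$. The kernels of the forms (8) are the symmetrizations of
$$\begin{gathered}g(h-a)^\top Pg(h-a')-g(-a)^\top Pg(-a'),\\ \int_0^h(Hg(t-a))^\top H'g(t-a')\,dt,\qquad (Hg(a'-a))^\top1_{(0,h)}(a').\end{gathered}\tag{10}$$

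Let $h/\Delta$ be a positive integer. Denote by $\mathcal S_\Delta$ the orthonormal system in $\mathcal E$ formed by the coordinate vectors times the functions $\Delta^{-1/2}1_{[j\Delta,(j+1)\Delta)}$. Define
$$\operatorname{tr}r=\lim_{\Delta\to0}\sum_{\varphi\in\mathcal S_\Delta}r[\varphi],\qquad\|r\|_{\mathcal Q}^2=2\|r\|_{\rm HS}^2+(\operatorname{tr}r)^2.$$
These limits exist, and
$$\begin{aligned}\|r_{\rm I}\|_{\rm HS}&\le2\|P\|_\circ,&\operatorname{tr}r_{\rm I}&=0,\\ \|r_{\rm II}\|_{\rm HS}&\le h\|H\|_\circ\|H'\|_\circ,&\operatorname{tr}r_{\rm II}&=h\langle Hg,H'g\rangle_{L_2},\\ \|r_{\rm III}\|_{\rm HS}&=\sqrt{h/2}\,\|H\|_\circ,&\operatorname{tr}r_{\rm III}&=\tfrac h2\operatorname{tr}(H\mathbf B).\end{aligned}\tag{11}$$
The first line holds because $r_{\rm I}$ is the difference of two time shifts of one trace-class form. The second holds because $w\mapsto Hz|_{[0,h]}$ has kernel $Hg(t-a)$ and Hilbert–Schmidt norm $\sqrt h\|H\|_\circ$. For the third, the last kernel in (10) and its transpose lie on opposite sides of the diagonal, and
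$$\sum_{\varphi\in\mathcal S_\Delta}r_{\rm III}[\varphi]=\frac h{\Delta^2}\int_0^\Delta\!\!\int_0^t\operatorname{tr}\big(Hg(t-a)\big)\,da\,dt\longrightarrow\frac h2\operatorname{tr}(H\mathbf B).$$

The next lemma bounds the tail of an impulse response by its energy. The constant does not involve the size of the output operator.

**Lemma 3.** *Let $K$ be admissible. There are $C,\beta>0$ such that, for every bounded $H:\mathcal M_2\to\mathbb R^k$, the function $\phi=Hg_K$ satisfies*
$$|\phi(t)|\le Ce^{-\beta t}\|\phi\|_2,\qquad t\ge(n+1)\tau.\tag{12}$$
*Consequently, for all $t\ge0$,*
$$\|\phi\|_1\le C\|\phi\|_2,\qquad\|\phi\|_{L_2(t,\infty)}\le Ce^{-\beta t}\|\phi\|_2.\tag{13}$$

*Proof.* It suffices to treat one entry of $\phi$. We therefore take $k=1$ and one column $b$ of $B$.

The closed loop has the form (1) with a finite measure $\mu_K$. Put $\Xi(s)=sI-\int e^{s\theta}\mu_K(d\theta)$. Its determinant is
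$$\chi(s)=s^n+\sum_{j<n}s^j\hat\nu_j(s),$$
where the $\nu_j$ are finite measures on $[0,n\tau]$ and hats denote Laplace transforms. Choose $\beta>0$ with $\|T_K(t)\|\le Ce^{-2\beta t}$. The zeros of $\chi$ are closed-loop eigenvalues, so $|\chi(s)|\ge c(1+|s|)^n$ on the line $\operatorname{Re}s=-\beta$.

Write $Hz=H^0x(t)+\int_{-\tau}^0H^1(\theta)x_t(\theta)\,d\theta$. Then
$$\chi(s)\hat\phi(s)=\Big(H^0+\int_{-\tau}^0H^1(\theta)e^{s\theta}d\theta\Big)\operatorname{adj}\Xi(s)\,b.$$
The right side is the transform of a distribution supported in $[0,n\tau]$. Thus the distribution
$$\mathsf X\phi:=\phi^{(n)}+\sum_{j<n}\nu_j*\phi^{(j)}$$
on $\mathbb R$ is supported in $[0,n\tau]$.

Fix a smooth function $\vartheta$ that vanishes near $(-\infty,n\tau]$ and equals one on $[(n+1)\tau,\infty)$. The distribution $f=\mathsf X(\vartheta\phi)$ satisfies
$$f=\mathsf X(\vartheta\phi)-\vartheta\,\mathsf X\phi=\mathsf X\phi-\mathsf X((1-\vartheta)\phi).$$
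In the first expression the terms $\vartheta\phi^{(n)}$ cancel, so $\|f\|_{H^{1-n}(\mathbb R)}\le C\|\phi\|_2$. The second shows that $f$ is supported in $[0,(2n+1)\tau]$. Hence $\|e^{\beta t}f\|_{H^{1-n}(\mathbb R)}\le C\|\phi\|_2$.

The function $e^{\beta t}\vartheta\phi$ is square-integrable, and its Fourier transform is $\hat f(\mathrm i\omega-\beta)/\chi(\mathrm i\omega-\beta)$. Therefore $\|e^{\beta t}\vartheta\phi\|_{H^1(\mathbb R)}\le C\|\phi\|_2$. The embedding $H^1\subset L_\infty$ gives (12). Splitting the integrals at $(n+1)\tau$ gives (13). ∎

**Theorem 1.** *Let Assumption 1 hold and let $\bar K$ be admissible. There are $\epsilon\in(0,1]$ and $C$ such that every gain $K$ with $\|K-\bar K\|_\circ\le\epsilon$ has the following properties.*

1. *$K$ is admissible.*
2. *If $z_0=\mathcal Cw+\mathbf Bu_0$ and $H$ is a gain, then $\|HT_K(\cdot)z_0\|_2\le C\|H\|_\circ(\|w\|_2+|u_0|)$.*
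3. *For every bounded self-adjoint $P$ and every gain $H$,*
$$\|P\|_\circ+\|H\|_\circ\le C\|\mathcal L_K(P,H)\|_{\rm HS}.\tag{14}$$

*Proof.* Write $\bar T$, $\bar g$, $\bar{\mathcal C}$ for the objects associated with $\bar K$, and put $D=K-\bar K$.

Along (7), let $v=u+\bar Kz=w+(\bar K-K_1)z$. Variation of constants gives $z=\bar g*v$ and $w=v+(K_1-\bar K)\bar g*v$. So $w\mapsto v$ is bounded and causal, with a bounded causal inverse. In particular, $\mathcal C$ and $\bar{\mathcal C}$ differ by a boundedly invertible right factor, and they define equivalent seminorms in (3).

*Property 1.* By (13), we can choose $\epsilon$ so that $\|D\bar g\|_1\le1/2$. For $z=T_K(\cdot)z_0$ and $y=Dz$ on $[0,\infty)$,
$$z=\bar T(\cdot)z_0-\bar g*y.\tag{15}$$
Apply $D$ and use Young's inequality on finite intervals. This gives $\|y\|_2\le2\|D\bar T(\cdot)z_0\|_2<\infty$. By (15), $z$ is square-integrable for every $z_0\in\mathcal M_2$. Datko's lemma [4, Lemma 5.1.2] then gives exponential stability.

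*Property 2.* Write $z_0=\bar{\mathcal C}v+\mathbf Bu_0$ with $\|v\|_2\le C\|w\|_2$. By Young's inequality and (13),
$$\|H\bar T(\cdot)z_0\|_2\le\|H\bar g\|_1\|v\|_2+\|H\bar g\|_2|u_0|\le C\|H\|_\circ(\|w\|_2+|u_0|).$$
The case $H=D$ gives $\|y\|_2\le C(\|w\|_2+|u_0|)$. Applying $H$ to (15) proves the claim.

*Property 3.* First let $K=\bar K$. Let $\bar r$ be the form $\mathcal L_{\bar K}(P,H)$ expressed in the variable $v$, so that $\|\bar r\|_{\rm HS}\le C\|\mathcal L_{\bar K}(P,H)\|_{\rm HS}$.

If $v$ vanishes on $(0,h]$, the integral in $\mathcal L_{\bar K}$ is zero and $z(h)=\bar T(h)z(0)$. On such $v$, the form $\bar r$ is represented by $\bar{\mathcal C}^\top W\bar{\mathcal C}$, where $W=\bar T(h)^\top P\bar T(h)-P$. Hence
$$\|\bar{\mathcal C}^\top W\bar{\mathcal C}\|_{\rm HS}\le\|\bar r\|_{\rm HS}.$$

For $p\in\mathcal M_2$, the tail bound in (13), applied to the functional $\langle p,\cdot\rangle$, reads
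$$\|\bar{\mathcal C}^\top\bar T(t)^\top p\|_2\le Ce^{-\beta t}\|\bar{\mathcal C}^\top p\|_2.$$
Summing squares over an orthonormal basis gives $\|\bar{\mathcal C}^\top\bar T(t)^\top X\|_{\rm HS}\le Ce^{-\beta t}\|\bar{\mathcal C}^\top X\|_{\rm HS}$ for every bounded operator $X$ into $\mathcal M_2$. Use this once, take adjoints, and use it again:
$$\|\bar{\mathcal C}^\top\bar T(t)^\top W\bar T(t)\bar{\mathcal C}\|_{\rm HS}\le Ce^{-2\beta t}\|\bar r\|_{\rm HS}.$$
Since $P=-\sum_{j\ge0}\bar T(jh)^\top W\bar T(jh)$, it follows that $\|P\|_\circ\le C\|\bar r\|_{\rm HS}$.

Next, $2\int_0^h(RHz)^\top v\,dt=[\langle z,Pz\rangle]_0^h-\bar r[v]$. Using (11) with $\bar g$ in place of $g$, we obtain
$$\sqrt{2h}\,\|RH\bar g\|_2\le2\|\bar{\mathcal C}^\top P\bar{\mathcal C}\|_{\rm HS}+\|\bar r\|_{\rm HS}.$$
This proves (14) for $K=\bar K$. For general $K$, (11) gives
$$\|\mathcal L_K(P,H)-\mathcal L_{\bar K}(P,H)\|_{\rm HS}\le C\epsilon\|H\|_\circ.$$
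After decreasing $\epsilon$, this term is absorbed into the left side of (14). ∎

**Remark 1.** Theorem 1 places no bound on $\|K\|$. A singular or badly conditioned regression may return very large weights. The resulting controller still stabilizes every initial state in $\mathcal M_2$, provided its seminorm error is small.

## IV. Data-Driven Policy Iteration

For each $N$, choose linearly independent functions $\Phi_1,\dots,\Phi_N\in L_2(-\tau,0)$, which may depend on $N$. Let $\pi_N$ be the orthogonal projection onto their span, and put $\Pi_N(x,f)=(x,\pi_Nf)$.

**Assumption 2.** $\pi_Nf\to f$ for every $f\in L_2(-\tau,0)$.

Let $\zeta(t)\in\mathbb R^{n(N+1)}$ collect $x(t)$ and the moments $\int_{-\tau}^0\Phi_j(\theta)x_t(\theta)\,d\theta$. Self-adjoint operators $P=\Pi_NP\Pi_N$ correspond to quadratic functions of $\zeta$, and gains $H=H\Pi_N$ to linear functions of $\zeta$. This is the parametrization of [1] with two-variable bases formed from products of the $\Phi_j$, as in the examples there.

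**Algorithm 1** (data-driven PI).

1. Choose $h$, $N$, $L$ and a hold time $\Delta$ such that $h/\Delta$ is an integer. Put $k_0=\lceil(n+1)\tau/h\rceil$ and $t_k=(k_0+k)h$.
2. Start from $z(0)=0$ and apply $u=-K_1z+w$ on $[0,t_{L+1}]$. Here $w=\xi_j$ on $[j\Delta,(j+1)\Delta)$, and the $\xi_j$ are independent standard Gaussian vectors. Record $x$ and $u$.
3. Set $\hat K_1=K_1$. For $i=1,2,\dots$, let $(\hat P_i,\hat K_{i+1})$ be any minimizer, over self-adjoint $P=\Pi_NP\Pi_N$ and gains $H=H\Pi_N$, of
$$\sum_{k=1}^L\Big(\big[\langle z,Pz\rangle\big]_{t_k}^{t_{k+1}}+\int_{t_k}^{t_{k+1}}\!\big(x^\top Qx+|\hat K_iz|_R^2-2(Hz)^\top R(u+\hat K_iz)\big)dt\Big)^2.\tag{16}$$

Problem (16) is the linear regression of [1], whose matrix is denoted there by $M_i$. It involves neither $\mu$ nor $B$. Rescaling $w$ does not change its minimizers, so the exploration amplitude is immaterial.

Let $\mathcal R_N\subset\mathcal Q$ be spanned by three families of forms:

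- the increments $[\zeta_j\zeta_l]_0^h$;
- the integrals over $[0,h]$ of products of two components of $(\zeta,K_1z)$;
- the integrals over $[0,h]$ of a component of $\zeta$ times a component of $w$.

Its dimension satisfies $d_N\le CN^2$. It contains $\mathcal L_{\hat K_i}(P,H)+c_{\hat K_i}$ for every $i$ and every pair allowed in (16).

Extend $w$ by zero to negative times, and put
$$|r|_L^2=\frac1L\sum_{k=1}^Lr[w(t_k+\cdot)]^2.$$
Because the plant starts at rest, (16) equals $L\,|\mathcal L_{\hat K_i}(P,H)+c_{\hat K_i}|_L^2$. The following lemma takes the place of (PE).

**Lemma 4.** *Under Assumption 1, there are $C_0$, independent of $N$, and numbers $\Delta_N>0$ with the following property. If $\Delta\le\Delta_N$, $0<\gamma\le1/2$ and $L\ge C_0N^2\log^4(L/\gamma)$, then with probability at least $1-\gamma$,*
$$0.4\,\Delta\|r\|_{\mathcal Q}\le|r|_L\le2\Delta\|r\|_{\mathcal Q}\qquad\text{for all }r\in\mathcal R_N.\tag{17}$$

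*Proof.* Multiply $w$ by $\Delta^{-1/2}$, which removes $\Delta$ from (17). For an integer $b\ge k_0$, let $r^{(b)}$ be the value of $r$ at a sum of the elements of $\mathcal S_\Delta$ supported in $[-bh,h]$, with independent standard Gaussian coefficients. The same coefficients are used for all $b$. The $k$th sample of $r$ has the law of $r^{(k_0+k)}$. Recall that
$$\mathbb E(\xi^\top S\xi)^2=2|S|^2+(\operatorname{tr}S)^2\tag{18}$$
for a symmetric matrix $S$ and a standard Gaussian vector $\xi$.

*Step 1: the remote past is negligible.* Put $T_0=(n+1)\tau$. By (10) and the semigroup property, the kernel of any $r\in\mathcal Q$ has the form $\rho(a,a')=g(-a)^\top Y(a')$ for $a<0$, with $Y(a'):\mathbb R^m\to\mathcal M_2$. Lemma 3 gives
$$|\rho(a,a')|\le Ce^{\beta a}\|\rho(\cdot,a')\|_2,\qquad a\le-T_0.$$
Integrating the square in $a'$ and then using symmetry, we get
$$\|\rho(a,\cdot)\|_2\le Ce^{\beta a}\|r\|_{\rm HS},\qquad|\rho(a,a')|\le Ce^{\beta(a+a')}\|r\|_{\rm HS}\qquad(a,a'\le-T_0).$$

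For $b'\ge b\ge k_0$, the matrix of $r^{(b')}-r^{(b)}$ is a compression of the kernel $\rho\,1_{\{\min(a,a')<-bh\}}$. By the first bound, its Frobenius norm is at most $Ce^{-\beta bh}\|r\|_{\rm HS}$. By the second bound and the Cauchy–Schwarz inequality on each hold interval, its trace has modulus at most $C\|r\|_{\rm HS}\int_{-\infty}^{-bh}e^{2\beta a}da$. Thus (18) yields
$$\big(\mathbb E|r^{(b')}-r^{(b)}|^2\big)^{1/2}\le Ce^{-\beta bh}\|r\|_{\mathcal Q},\tag{19}$$
uniformly in $\Delta$ and $r\in\mathcal Q$.

*Step 2: the covariance.* By (19), $r^{(b)}$ has a mean-square limit $r^{(\infty)}$. As $\Delta\to0$, the projections onto the closed span of $\mathcal S_\Delta$ converge strongly to the identity. Hence (18) gives $\mathbb E|r^{(\infty)}|^2\to\|r\|_{\mathcal Q}^2$. Since $\mathcal R_N$ is finite-dimensional, there is $\Delta_N>0$ such that
$$0.9\|r\|_{\mathcal Q}\le\big(\mathbb E|r^{(\infty)}|^2\big)^{1/2}\le1.1\|r\|_{\mathcal Q},\qquad r\in\mathcal R_N,\ \Delta\le\Delta_N.$$

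Choose an orthonormal basis of $\mathcal R_N$, and let $\psi_k\in\mathbb R^{d_N}$ collect its $k$th samples. Put $\Lambda=\log(L/\gamma)$ and $b=\lceil C_1\Lambda\rceil$. For $k>b$, define $\psi_k'$ in the same way after deleting the exploration before $t_k-bh$. We choose $C_1$ large and then $C_0$ large. In particular, $b\ge k_0$, $d_N\le L$ and $b\le L/10$.

By (19), all these vectors have mean-square length at most $Cd_N$, and
$$0.64I\le\mathbb E\psi_k'\psi_k'^\top\le1.44I.$$
Also $\mathbb E|\psi_k-\psi_k'|^2\le Cd_Ne^{-2\beta bh}$. By Markov's inequality, except with probability $\gamma/3$,
$$L^{-1}\sum_{k>b}|\psi_k-\psi_k'|^2\le0.01.\tag{20}$$

*Step 3: truncation.* A polynomial $Y$ of degree at most two in Gaussian variables satisfies $(\mathbb E|Y|^p)^{1/p}\le(p-1)(\mathbb EY^2)^{1/2}$ for $p\ge2$ [19, Chapter 5]. By Minkowski's inequality, the same holds for vectors of such polynomials.

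Take $p=12+\Lambda$ and $\Gamma=Cd_N\Lambda^2$ with $C$ large. Each $\psi_k$ and $\psi_k'$ then has squared length greater than $\Gamma$ with probability at most $e^{-p}$. So all squared lengths are at most $\Gamma$, except with probability $\gamma/3$.

Put $X_k=\psi_k'\psi_k'^\top1_{\{|\psi_k'|^2\le\Gamma\}}$. By the fourth-moment bound and the Cauchy–Schwarz inequality, truncation lowers the second-moment matrix by at most $9\cdot1.44\,e^{-6}I\le0.04I$. Hence $0.6I\le\mathbb EX_k\le1.44I$.

*Step 4: concentration.* Divide the indices $b<k\le L$ into residue classes modulo $b+1$. Each class has at least $L/(4b)$ members, and its matrices $X_k$ are independent.

We use the matrix Chernoff inequality [20, Theorem 1.1]. For a sum of independent $d\times d$ matrices between $0$ and $\Gamma I$, whose mean has extreme eigenvalues $\lambda_-$ and $\lambda_+$, the spectrum lies in $[\lambda_-/2,3\lambda_+/2]$ except with probability $2d\,e^{-\lambda_-/(12\Gamma)}$. Therefore all class averages lie between $0.3I$ and $2.2I$, except with probability
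$$2d_N(b+1)e^{-L/(80b\Gamma)}\le\gamma/3.$$
The last inequality holds because $b\Gamma\le CN^2\Lambda^3$ and $L\ge C_0N^2\Lambda^4$. For the same reason, the first $b$ samples contribute at most $b\Gamma/L\le0.01$ to $|r|_L^2$ when $\|r\|_{\mathcal Q}=1$. Together with (20), this gives
$$\sqrt{0.27}-0.1\le|r|_L\le\sqrt{2.2}+0.2$$
for all such $r\in\mathcal R_N$, which proves (17). ∎

The event (17) does not depend on the iteration, and the rest of the analysis is deterministic. For admissible $K$, put
$$\varepsilon_N(K)=\|P_K(I-\Pi_N)\mathcal C\|.$$
Since $\mathcal C$ is compact, Assumption 2 implies $\varepsilon_N(K)\to0$.

**Lemma 5.** *Let $\bar K$ and $\epsilon$ be as in Theorem 1. If (17) holds and $\delta:=\|\hat K_i-\bar K\|_\circ\le\epsilon$, then*
$$\|\hat P_i-P_{\bar K}\|_\circ+\|\hat K_{i+1}-H_{\bar K}\|_\circ\le C\big(\delta^2+\delta\|\bar K-H_{\bar K}\|_\circ+\varepsilon_N(\bar K)\big),\tag{21}$$
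*where $C$ may depend on $\bar K$.*

*Proof.* Put $K=\hat K_i$, $D=K-\bar K$, $\bar P=P_{\bar K}$ and $\bar H=H_{\bar K}$. Let $r_0$, $r_N$ and $\hat r$ be the values of $\mathcal L_K(P,H)+c_K$ at the pairs
$$(\bar P,\bar H),\qquad(\Pi_N\bar P\Pi_N,\bar H\Pi_N),\qquad(\hat P_i,\hat K_{i+1}),$$
respectively. Subtracting the identity $\mathcal L_{\bar K}(\bar P,\bar H)+c_{\bar K}=0$ gives
$$r_0=\int_0^h(Dz)^\top R\big(D+2\bar K-2\bar H\big)z\,dt.$$
By (11), $\|r_0\|_{\mathcal Q}\le C(\delta^2+\delta\|\bar K-\bar H\|_\circ)$.

We have $\bar P-\Pi_N\bar P\Pi_N=\bar P(I-\Pi_N)+(I-\Pi_N)\bar P\Pi_N$ and $\bar H=R^{-1}\mathbf B^\top\bar P$. Consequently,
$$\|\bar P-\Pi_N\bar P\Pi_N\|_\circ\le2\|\mathcal C\|_{\rm HS}\,\varepsilon_N(\bar K),\qquad\|\bar H(I-\Pi_N)\|_\circ\le C\varepsilon_N(\bar K).$$
Moreover, $\bar H(I-\Pi_N)\mathbf B=0$, and $u+Kz=w+(K-K_1)z$ with $\|K-K_1\|_\circ\le C$. So (11) gives $\|r_N-r_0\|_{\mathcal Q}\le C\varepsilon_N(\bar K)$.

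Both $r_N$ and $\hat r$ lie in $\mathcal R_N$, and $|\hat r|_L\le|r_N|_L$ by minimality. By (17), $\|\hat r\|_{\mathcal Q}\le5\|r_N\|_{\mathcal Q}$. Applying (14) to
$$\hat r-r_0=\mathcal L_K(\hat P_i-\bar P,\hat K_{i+1}-\bar H)$$
proves (21). ∎

We can now state the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, fix $h>0$, and put $\varepsilon_N=\varepsilon_N(K^*)$. There are constants $N_0$, $C_0$, $C$, $q\in(0,1)$ and numbers $\Delta_N>0$, depending only on the plant, $\tau$, $Q$, $R$, $K_1$, $h$ and the bases, with the following property. Suppose that*
$$N\ge N_0,\qquad\Delta\le\Delta_N,\qquad0<\gamma\le\tfrac12,\qquad L\ge C_0N^2\log^4(L/\gamma).$$
*On the event (17), which has probability at least $1-\gamma$, Algorithm 1 satisfies the following for all $i\ge1$ and all choices of minimizers.*

1. *$\hat K_{i+1}$ is admissible.*
2. *The errors obey*
$$\|\hat P_i-P^*\|_\circ+\|\hat K_{i+1}-K^*\|_\circ\le C\big(q^{2^i}+\varepsilon_N\big).\tag{22}$$
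3. *For every initial state $z_0=\mathcal Cw+\mathbf Bu_0$,*
$$0\le J(z_0,\hat K_{i+1})-V^*(z_0)\le C\big(q^{2^i}+\varepsilon_N\big)^2\big(\|w\|_2+|u_0|\big)^2.\tag{23}$$

*Furthermore, $\varepsilon_N\to0$. If the bases satisfy*
$$\|f-\pi_Nf\|_2\le CN^{-1}\|f\|_{H^1}\qquad\text{for all }f\in H^1(-\tau,0),\tag{24}$$
*as polynomials and fixed-degree splines on uniform grids do, then $\varepsilon_N\le CN^{-3/2}$.*

*Proof.* The probability bound is Lemma 4. Assume (17), and put $\eta_i=\|\hat K_i-K^*\|_\circ$. Since $H_{K^*}=K^*$, Theorem 1 and Lemma 5 provide $\epsilon_*,c_*>0$ such that $\eta_i\le\epsilon_*$ implies admissibility of $\hat K_i$ and
$$\|\hat P_i-P^*\|_\circ+\eta_{i+1}\le c_*(\eta_i^2+\varepsilon_N).\tag{25}$$
Put $a_0=\min\{\epsilon_*/2,1/(4c_*)\}$. By Lemma 2, there is $i_0$ with $\|K_{i_0}-K^*\|_\circ\le a_0/2$.

*The first $i_0$ iterates.* Put $\delta_i=\|\hat K_i-K_i\|_\circ$, so that $\delta_1=0$. Let $\epsilon_i$ be the radius given by Theorem 1 at $K_i$. For $i<i_0$, Lemma 5 gives
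$$\|\hat P_i-P_{K_i}\|_\circ+\delta_{i+1}\le C\big(\delta_i+\varepsilon_N(K_i)\big)$$
whenever $\delta_i\le\epsilon_i$. Only finitely many exact iterates are involved, and each $\varepsilon_N(K_i)$ tends to zero. By induction, a sufficiently large $N_0$ ensures that $\delta_i\le\min\{\epsilon_i,a_0/2\}$ for all $i\le i_0$. These iterates are admissible, their errors are bounded independently of $N$, and $\eta_{i_0}\le a_0$.

*The remaining iterates.* Enlarge $N_0$ so that $8c_*^2\varepsilon_N\le1$ and $4c_*\varepsilon_N\le\epsilon_*$. Define $a_{j+1}=2c_*a_j^2$. Then $a_j\le a_0$ and $2c_*a_j\le2^{-2^j}$. If $\eta_{i_0+j}\le a_j+2c_*\varepsilon_N$, then $\eta_{i_0+j}\le\epsilon_*$, and the right side of (25) is at most
$$2c_*a_j^2+8c_*^3\varepsilon_N^2+c_*\varepsilon_N\le a_{j+1}+2c_*\varepsilon_N.$$
Induction proves statements 1 and 2 with $q=2^{-2^{-i_0}}$, after $C$ is enlarged to cover $i<i_0$.

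*The cost.* Every iterate lies in the ball given by Theorem 1 around one of $K_1,\dots,K_{i_0},K^*$. Apply property 2 of that theorem with $H=\hat K_{i+1}-K^*$. Together with (5), this gives (23).

*The rate.* Assume (24), and let $z=\mathcal Cw$ with $\|w\|_2\le1$. The trajectory (7) is bounded on $(-\infty,0]$, so (1) shows that the history component $f$ of $z$ satisfies $\|f\|_{H^1}\le C$. Thus $(I-\Pi_N)z=(0,\tilde f)$ with $\|\tilde f\|_2\le C/N$.

Each step function $1_{[-\tau,\theta]}$ is within $CN^{-1/2}$ in $L_2$ of a ramp of width $\tau/N$, whose $H^1$ norm is at most $CN^{1/2}$. Hence (24) gives $\|(I-\pi_N)1_{[-\tau,\theta]}\|_2\le CN^{-1/2}$. Since $\pi_N\tilde f=0$,
$$F:=\sup_\theta\Big|\int_{-\tau}^\theta\tilde f(a)\,da\Big|\le CN^{-1/2}\|\tilde f\|_2\le CN^{-3/2}.$$

The solution with initial state $(0,\tilde f)$ and $u=0$ satisfies
$$x(t)=\int_{[-\tau,0]}\mu(d\theta)\int_\theta^{t+\theta}x(a)\,da,\qquad\text{so}\qquad|x(t)|\le CF+C\int_0^t|x(a)|\,da.$$
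By Gronwall's inequality, $|x|\le CF$ on $[0,\tau]$. Using $u=0$ until time $\tau$ and the optimal control afterwards gives $V^*((0,\tilde f))\le CF^2$. Finally, $\|P^*(0,\tilde f)\|^2\le\|P^*\|\,V^*((0,\tilde f))$, so $\varepsilon_N\le CN^{-3/2}$. ∎

**Remark 2.** The regression has on the order of $N^2$ unknowns, so the required $L$ exceeds their number only by logarithmic factors. Under (24), $O(\log\log N)$ iterations reduce the excess cost in (23) to $O(N^{-3})$. We have not obtained an explicit bound on $\Delta_N$.

**Remark 3.** A record from rest cannot in general determine $K^*$ on unreachable states. For example, take $\dot x_1=-x_1+\lambda x_2(t-\tau)+u$, $\dot x_2=-x_2$ and $Q=I$. The record does not depend on $\lambda$, whereas $K^*$ does.

Additional controllability gives stronger conclusions.

**Corollary 1.** *In the setting of Theorem 2, assume (17) and (24).*

1. *If $B$ has rank $n$, then for every $z_0=(f(0),f)\in\mathcal D$,*
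$$J(z_0,\hat K_{i+1})-V^*(z_0)\le C\big(q^{2^i}+N^{-3/2}\big)^2\|f\|_{H^1}^2.$$
2. *Suppose that $\mathcal C$ has dense range. For each $N$, run $N$ iterations on a record satisfying (17), and let $\tilde K_N$ minimize*
$$\Delta^{-1}\Big|\int_0^h|(K-\hat K_{N+1})z|^2dt\Big|_L+N^{-1}\|K\|_{\rm HS}^2$$
*over $K=K\Pi_N$. Then $\|\tilde K_N-K^*\|_{\rm HS}\to0$.*

*Proof.* For statement 1, extend $f$ to an $H^1$ function that vanishes before $-2\tau$, and solve (1) for $u$. This gives $z_0=\mathcal Cw$ with $\|w\|_2\le C\|f\|_{H^1}$, so (23) applies.

For statement 2, (11) and (17) show that the first term of the objective is comparable to $\|K-\hat K_{N+1}\|_\circ^2$. At $K=K^*\Pi_N$, the objective is at most $CN^{-3}+N^{-1}\|K^*\|_{\rm HS}^2$. Hence $\|\tilde K_N-K^*\|_\circ\to0$ and $\limsup\|\tilde K_N\|_{\rm HS}\le\|K^*\|_{\rm HS}$. Because $\mathcal C$ has dense range, every weak cluster point of $\tilde K_N$ equals $K^*$. The bound on the norms then gives strong convergence. ∎

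## V. Applications and Limits

The three examples below are analytical. The first two concern (PE), and the third concerns the rate.

### A. Metal Cutting and Connected Vehicles

The metal-cutting model of [1] has the form
$$\dot x_1=x_2,\qquad\dot x_2=a_1x_1+a_2x_2+a_3x_1(t-\tau)+b_0u,\qquad b_0\ne0,$$
with $Q>0$. For any input and any $t\ge\tau$, integration by parts gives
$$H_0z(t):=\tau x_1(t)-\int_{-\tau}^0\big(x_1(t+\theta)+(\theta+\tau)x_2(t+\theta)\big)\,d\theta=0.$$

Suppose the span of the basis contains $1$ and $\theta$, as it does in [1]. The pair $(P,H)=(0,H_0)$ then has a nonzero weight vector $\Upsilon$. For any sampling times,
$$|M_i\Upsilon|\le2\int_0^\tau|H_0z|\,|R(u+\hat K_iz)|\,dt.$$
For $i=1$ the right side does not depend on $L$, so (PE) fails for every input. The vehicle model of [1] contains the equation $\dot x_1=-x_2$, and the same argument applies.

Theorem 2 covers both plants, given an admissible initial gain. For metal cutting, every history $(y,y')$ with $y\in H^2$ is reachable: extend $y$ so that it vanishes before $-2\tau$ and solve the second equation for $u$. Thus (23) applies to all these histories, with $\|w\|_2\le C\|y\|_{H^2}$.

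### B. The Rank Condition Does Not Imply Convergence

**Proposition 1.** *Consider $\dot x=-x(t)+x(t-1)+u$ with $Q=R=1$, the admissible initial controller $u=-x$, and $\Phi_j(\theta)=e^{j\theta}$, $1\le j\le N$. There is a bounded smooth record for which (PE) holds for every $N$, but for all large $L$ the regression (16) returns the nonoptimal controller $u=-x$ at every iteration.*

*Proof.* Take
$$x(t)=\sum_{l\ge1}2^{-l^2}\cos(2\pi4^lt),\qquad u=\dot x,\qquad t_k=k\sqrt2.$$
This is a trajectory because $x(t-1)=x(t)$. The exploration signal is $w=\dot x+x$. The features $\zeta_0=x$ and $\zeta_j=\int_{-1}^0e^{j\theta}x_t(\theta)\,d\theta$ satisfy
$$\dot\zeta_0=-\zeta_0+w,\qquad\dot\zeta_j=-j\zeta_j+(1-e^{-j})\zeta_0.$$
Write this as $\dot\zeta=F\zeta+Gw$. The matrix $F$ is Hurwitz.

For a symmetric matrix $S$ and a row vector $U$, the corresponding entries of $M_1\Upsilon$ are the integrals over $[t_k,t_{k+1}]$ of the 1-periodic function
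$$f=2\zeta^\top S(F\zeta+Gw)-2(U\zeta)w.$$
This is a quadratic form in $(\zeta,w)$.

Suppose $f\equiv0$. Put $s_l=2\pi\mathrm i\,4^l$ and
$$\mathsf v(s)=\Big(1,\frac{1-e^{-1}}{s+1},\dots,\frac{1-e^{-N}}{s+N},s+1\Big).$$
An integer $4^l+4^{l'}$ determines the unordered pair $\{l,l'\}$. Reduction modulo 3 shows that it is not a difference of powers of 4. The Fourier coefficient of $f$ at this integer is therefore a nonzero multiple of the associated symmetric bilinear form at $(\mathsf v(s_l),\mathsf v(s_{l'}))$.

The entries of $\mathsf v$ are linearly independent rational functions, so the vectors $\mathsf v(s_l)$ span $\mathbb C^{N+2}$. Hence the quadratic form is zero. This gives $SF+F^\top S=0$, so $S=0$, and then $U=0$.

For nonzero weights, therefore, $f\not\equiv0$. The periodic function $t\mapsto\int_t^{t+\sqrt2}f$ is then also nonzero, because none of its Fourier multipliers vanishes. By equidistribution of $k\sqrt2$ modulo 1, the matrix $L^{-1}M_1^\top M_1$ has a positive definite limit.

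Along the record, $\frac d{dt}x^2+2x^2-2x(u+x)=0$. For large $L$, the unique minimizer of (16) is thus $\langle z,\hat P_1z\rangle=x^2$ and $\hat K_2z=x$. Consequently $\hat K_i=K_1$ and $M_i=M_1$ for all $i$, and (PE) holds.

The learned integral kernel is identically zero. The optimal kernel is continuous and takes the value $P_0^*=V^*((1,0))>0$ at $\theta=-1$, by [3] or [1, Lemma 1]. ∎

These exponentials span a dense subspace of $C[-1,0]$, and their products span a dense subspace of $C([-1,0]^2)$. They therefore meet the approximation requirement of [1], and Proposition 1 contradicts [1, Theorem 2] as stated. The gap lies in [1, Lemma 3], whose error bound contains $1/\alpha$ and is used as $N\to\infty$.

### C. Optimality of the Rate for an Unknown Delay

**Proposition 2.** *Consider $\dot x=-2x(t)+x(t-\sigma)+u$ with $Q=R=1$, $K_1=0$ and $\sigma\in[\tau/2,\tau]$. There are $c>0$ and $N_1$, depending only on $\tau$, such that for every $N\ge N_1$ and every choice of $N$ basis functions, some $\sigma$ satisfies*
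$$\inf_{K=K\Pi_N}\|K-K^*\|_\circ\ge cN^{-3/2}.$$

*Proof.* Write $P^*(1,0)=(p_0,p_1)$. The integral kernel of $K^*$ is $p_1$, which vanishes on $[-\tau,-\sigma)$. Integrating the Riccati equations of [3], [1, Lemma 1] along characteristics gives $p_1(-\sigma)=p_0$ and, on $[-\sigma,0]$,
$$p_1'(\theta)=-(2+p_0)p_1(\theta)+p_1(-\sigma-\theta)-\int_{-\sigma}^\theta p_1(a-\theta)p_1(a)\,da.$$

For $u=0$, we have $\frac d{dt}\big(x^2+\int_{t-\sigma}^tx^2\big)\le-2x^2$. Hence $K_1=0$ is admissible and $\|P^*\|\le1/2$. Also, $p_0$ is at least the minimal cost on $[0,\tau/2]$ for $\dot x=-2x+u$ with $x(0)=1$. Uniformly in $\sigma$, it follows that
$$p_1=p_01_{[-\sigma,0]}+f_\sigma,\qquad p_0\ge c,\qquad\|f_\sigma\|_{H^1(-\tau,0)}\le C.$$

Divide $[-\tau,-\tau/2]$ into $2N$ cells of length $\ell=\tau/(4N)$, with midpoints $-\sigma_j$. On the $j$th cell, let
$$\varphi_j(\theta)=\frac{\sqrt\ell}{\sqrt2\,\pi}\sin\frac{2\pi(\theta+\sigma_j)}\ell,$$
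and let $\varphi_j$ vanish elsewhere. These functions have mean zero and orthonormal derivatives.

Any linear combination $\varphi$ of them satisfies $(0,\varphi)=\mathcal Cw$ with $w=\varphi'+2\varphi-\varphi(\cdot-\sigma)$ on $(-\infty,0]$, and $\|w\|_2\le C\|\varphi'\|_2$. Therefore the vector $\mathsf a(K)=(K(0,\varphi_j))_{j\le2N}$ satisfies $|\mathsf a(K)|\le C\|K\|_\circ$, uniformly in $\sigma$.

For $K=K\Pi_N$, the vectors $\mathsf a(K)$ lie in a fixed subspace of $\mathbb R^{2N}$ of dimension at most $N$. The squared distances of the $2N$ coordinate vectors from this subspace sum to at least $N$. So some coordinate vector $\mathsf e_j$ has distance at least $1/\sqrt2$.

Take $\sigma=\sigma_j$. The step in $p_1$ contributes $p_0\ell^{3/2}\mathsf e_j/(\sqrt2\pi^2)$ to $\mathsf a(K^*)$. By Poincaré's inequality on each cell, $f_\sigma$ contributes a vector of length at most $C\ell^2$. Hence $\|K-K^*\|_\circ\ge c\ell^{3/2}-C\ell^2$, which proves the claim for large $N$. ∎

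## VI. Conclusions

The regression of [1], with product bases, learns stabilizing and nearly optimal controllers for linear systems with arbitrary unknown state delays below a known bound. Under the exploration of Algorithm 1, it needs no rank condition, and a number of sampling intervals nearly linear in the number of weights suffices. For polynomial and uniform spline bases, the seminorm error is $O(q^{2^i}+N^{-3/2})$, and the exponent $3/2$ is optimal in the worst case over the delay. The analysis assumes detectability, an admissible initial gain, and an exact record that starts at rest. An explicit bound on the hold time, robustness to measurement noise, and input delays remain to be treated.

## References

[1] L. Cui, B. Pang, and Z.-P. Jiang, "Learning-based adaptive optimal control of linear time-delay systems: A policy iteration approach," arXiv:2210.00204, 2022. Journal version: *IEEE Trans. Autom. Control*, vol. 69, pp. 629–636, 2024. All statements about [1] refer to the arXiv text.

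[2] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[3] D. W. Ross and I. Flügge-Lotz, "An optimal control problem for systems with differential-difference equation dynamics," *SIAM J. Control*, vol. 7, pp. 609–623, 1969.

[4] R. F. Curtain and H. Zwart, *An Introduction to Infinite-Dimensional Linear Systems Theory*. Springer, 1995.

[5] J. S. Gibson, "Linear-quadratic optimal control of hereditary differential systems: Infinite dimensional Riccati equations and numerical approximations," *SIAM J. Control Optim.*, vol. 21, pp. 95–139, 1983.

[6] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, pp. 114–115, 1968.

[7] Y. Jiang and Z.-P. Jiang, "Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics," *Automatica*, vol. 48, pp. 2699–2704, 2012.

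[8] B. Pang, T. Bian, and Z.-P. Jiang, "Robust policy iteration for continuous-time linear quadratic regulation," *IEEE Trans. Autom. Control*, vol. 67, pp. 504–511, 2022.

[9] J. A. Burns, E. W. Sachs, and L. Zietsman, "Mesh independence of Kleinman–Newton iterations for Riccati equations in Hilbert space," *SIAM J. Control Optim.*, vol. 47, pp. 2663–2692, 2008.

[10] T. Reis, "A Newton–Kleinman iteration for infinite-dimensional linear-quadratic optimal control," arXiv:2610.03242, 2026.

[11] L. Cui, B. Pang, M. Krstić, and Z.-P. Jiang, "Learning-based adaptive optimal control of linear time-delay systems: A value iteration approach," *Automatica*, vol. 171, 111944, 2025.

[12] D. López-Montero, "Data-driven control in infinite-dimensional spaces: Fundamental lemma and applications," arXiv:2609.25431, 2026.

[13] R. Hosseinkhan-Boucher, J. Jobard, L. Mathelin, and O. Semeraro, "Continuous-time reinforcement learning for delayed dynamical systems," arXiv:2612.21823, 2026.

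[14] R. Munos, "Error bounds for approximate policy iteration," in *Proc. Int. Conf. Machine Learning*, 2003, pp. 560–567.

[15] A. Antos, C. Szepesvári, and R. Munos, "Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path," *Machine Learning*, vol. 71, pp. 89–129, 2008.

[16] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, pp. 819–834, 2013.

[17] M. C. Delfour, "The largest class of hereditary systems defining a $C_0$ semigroup on the product space," *Canad. J. Math.*, vol. 32, pp. 969–978, 1980.

[18] J. Zabczyk, "Remarks on the algebraic Riccati equation in Hilbert space," *Appl. Math. Optim.*, vol. 2, pp. 251–258, 1975/76.

[19] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.
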